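# A Short Proof of the Risk Bound for Estimating Nonlinear Dynamics from Functional Data

Claude

*Autonomous unpublished manuscript*

## Summary

Verzelen, Tao & Müller (2012) estimate the deterministic part of a random differential equation by two successive kernel smoothing steps, and their main theorem bounds the pointwise mean squared error of this estimator. We give a short, elementary proof of that theorem under its original assumptions. The proof conditions on the smoothed measurement errors, which then only shift the point at which the second kernel is applied. It needs two moments of the errors instead of eight, and yields a sharper bound. Suppose that $n$ independent trajectories with three bounded derivatives are each observed with independent noise on a grid of mesh $O(1/N)$, and that the regression function and the density of the state are smooth. At points of positive density, suitable bandwidths then give a risk of order $\max(N^{-16/17},n^{-4/5})$, in place of $\max(N^{-8/15},n^{-4/5})$.

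*Some key words:* Empirical Dynamics, Functional Data Analysis, Generated Covariates, Measurement Error, Smoothing

## 1. Introduction

Differential equations are usually fitted to data after their form has been chosen (Ramsay et al., 2007). When many trajectories of the same process are available, as in studies of human growth, the form can itself be estimated. Müller & Yao (2010) did this for the linear dynamics of Gaussian processes. Verzelen et al. (2012) treated nonlinear dynamics by smoothing each trajectory and then regressing estimated derivatives on estimated levels, an approach related to the gradient matching of Ellner et al. (2002).

The analysis of this estimator has to deal with two difficulties. The covariates are estimated and appear inside a kernel with shrinking bandwidth, and the estimator has a random denominator that can be arbitrarily small. The proof of Theorem 1 of Verzelen et al. (2012), the only one we know, compares the estimator with the infeasible version based on exact trajectories and quotes the risk of the latter. It then bounds mixed moments, up to order four, of the differences between the two sets of normalized weights, on an event controlled by Bernstein's inequality.

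Both difficulties have been studied in other settings. Sperlich (2009) described estimated covariates through their bias and variance. Mammen et al. (2012) showed by empirical process methods that a second smoothing step reduces the stochastic part of the first-step error but not its deterministic part, and Wu et al. (2026) studied debiased estimators. These papers provide distributional results or bounds in probability, whereas a bound on the risk is needed here. Moments of kernel ratios were studied by Collomb (1977) and by Doukhan & Lang (2009), whose general inequality requires moments of higher order than the one being bounded.

Our proof uses neither the infeasible estimator nor the normalized weights. One pointwise inequality reduces the risk to three expectations, each involving a single subject. We compute these conditionally on that subject's measurement errors, which leave the distribution of the trajectory unchanged. The effect of the errors is then captured by the same Taylor expansion that gives the usual kernel bias.

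The ingredients are classical. The calculation for the first smoothing step is that of Gasser & Müller (1984). The pointwise inequality combines the convexity of kernel averages, also exploited by Doukhan & Lang (2009), with the exponential bound of Chernoff (1952). That a small independent measurement error has an effect of the order of its variance is familiar from Chesher (1991). Our contribution is to combine these into a short proof, which also improves the rate. Everything needed is proved in the Appendix.

The data are those of Verzelen et al. (2012). Independent copies $X_1,\ldots,X_n$ of a process $X$ on a compact interval $\mathcal T$ are observed through

$$Y_{ij}=X_i(t_{ij})+\epsilon_{ij}\qquad (i=1,\ldots,n;\ j=1,\ldots,N_i),\tag{1}$$

and $N=\min_i N_i$. The errors are independent and identically distributed, with mean zero and fixed variance $\sigma^2$, and are independent of the trajectories. The times $t_{i1}<\cdots<t_{iN_i}$ are nonrandom and may differ between subjects. The midpoints between consecutive times divide $\mathcal T$ into intervals $I_{ij}\ni t_{ij}$. We give the requirement of a densely spaced design its usual meaning, that these intervals have length at most $c/N$ for a constant $c$.

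## 2. Estimating the data-driven differential equation

A differentiable process with integrable derivative satisfies

$$X'(t)=f\{t,X(t)\}+Z(t),\qquad f(t,x)=E\{X'(t)\mid X(t)=x\},$$

where $E\{Z(t)\mid X(t)\}=0$. To estimate $f$, one first smooths each trajectory with kernels $K,K_2$ and bandwidths $h_X,h_{X'}$:

$$\widehat X_i(t)=\frac1{h_X}\sum_{j=1}^{N_i}Y_{ij}\int_{I_{ij}}K\Big(\frac{u-t}{h_X}\Big)du,\qquad \widehat X_i'(t)=\frac1{h_{X'}^2}\sum_{j=1}^{N_i}Y_{ij}\int_{I_{ij}}K_2\Big(\frac{u-t}{h_{X'}}\Big)du.\tag{2}$$

One then forms, with a third bandwidth $b_X$, the Nadaraya–Watson estimator

$$\widehat f(t,x)=\frac{\sum_{i=1}^nK[\{\widehat X_i(t)-x\}/b_X]\,\widehat X_i'(t)}{\sum_{i=1}^nK[\{\widehat X_i(t)-x\}/b_X]}.\tag{3}$$

Two conventions complete the definition. If the denominator vanishes, we set $\widehat f(t,x)=0$; any other fixed value would do. If $t$ is an endpoint of $\mathcal T$, the kernels in (2) are replaced by boundary kernels (Müller, 1991), as indicated in §3·1 of Verzelen et al. (2012). These are bounded functions that satisfy the moment equations in C.1 below and are supported on $[0,1]$ at the left endpoint and on $[-1,0]$ at the right. Some such correction is needed, since for symmetric $K$ the unmodified $\widehat X_i(t)$ tends to $X_i(t)/2$ at an endpoint. The kernel in (3) is never modified.

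## 3. Asymptotic properties

### 3·1. *Assumptions*

Let $g(t,\cdot)$ be the density of $X(t)$. We keep the conditions and numbering of Verzelen et al. (2012).

**C.1** Both $K$ and $K_2$ are Lipschitz and vanish outside $[-1,1]$. The kernel $K$ is a probability density with mean zero. The integrals $\int u^kK_2(u)du$ equal $0,1,0$ for $k=0,1,2$, and the one for $k=3$ is nonzero.

**C.2** Almost surely, $X$ has three continuous derivatives, and $X$ and these derivatives are bounded on $\mathcal T$ by nonrandom constants.

**C.3** The errors satisfy $E(\epsilon_{ij}^8)<\infty$.

**C.4** Each of $f(t,\cdot)$ and $g(t,\cdot)$ is compactly supported, Lipschitz and of class $C^2$.

**C.5** The map $u\mapsto\operatorname{var}\{X'(t)\mid X(t)=u\}$ is continuous and does not vanish.

**C.6** As $n,N\to\infty$, the three bandwidths tend to zero, with $h_X\le b_X$, $nb_X\ge\log^2n$, $Nh_Xb_X^4\ge1$ and $Nh_{X'}^3\to\infty$.

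Our proof does not use C.3 or C.5, and it needs only the following weaker form of C.6.

**C.6′** As $n,N\to\infty$, the three bandwidths tend to zero, with $h_X\le b_X$, $nb_X\to\infty$, $Nh_Xb_X^2\ge1$ and $Nh_{X'}^3\ge1$.

### 3·2. *Results*

The theorem to be proved is the following.

**Theorem 1** (Verzelen et al., 2012). *Assume C.1–C.6, and fix $t\in\mathcal T$ and $x$ with $g(t,x)\neq0$. Then*

$$E\big[\{\widehat f(t,x)-f(t,x)\}^2\big]=O\Big(b_X^4+\frac{h_X^4}{b_X^2}+h_{X'}^4+\frac{\sigma^2}{Nh_Xb_X^2}+\frac1{nb_X}+\frac{\sigma^2}{Nh_{X'}^3}\Big).\tag{4}$$

*For $h_X=N^{-1/5}$, $h_{X'}=N^{-1/7}$ and $b_X=\max(N^{-2/15},n^{-1/5})$, the risk is $O\{\max(N^{-8/15},n^{-4/5})\}$.*

The argument gives more than this with no additional work.

**Theorem 2.** *Assume C.1, C.2, C.4 and C.6′, and fix $t\in\mathcal T$ and $x$ with $g(t,x)\neq0$. Then*

$$E\big[\{\widehat f(t,x)-f(t,x)\}^2\big]=O\Big(b_X^4+\frac{h_X^4}{b_X^2}+h_{X'}^4+\frac1{nb_X}+\frac{\sigma^4}{N^2h_Xh_{X'}^3}\Big).\tag{5}$$

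Under C.6 the last term of (5) is $O(b_X^4)$, so both terms involving $\sigma^2$ can be deleted from (4). The reason is that the measurement errors are averaged a second time in (3), across subjects. They contribute to the bias only through the variance of the smoothed error in $\widehat X_i(t)$ and its covariance with the smoothed error in $\widehat X_i'(t)$.

**Corollary 1.** *Assume C.1, C.2 and C.4, fix $t\in\mathcal T$ and $x$ with $g(t,x)\ne0$, and take $b_X=h_{X'}=\max(N^{-4/17},n^{-1/5})$ and $h_X=b_X^{3/2}$. Then, as $n,N\to\infty$,*

$$E\big[\{\widehat f(t,x)-f(t,x)\}^2\big]=O\{\max(N^{-16/17},n^{-4/5})\}.$$

Theorem 1 guarantees the usual nonparametric rate $n^{-4/5}$ when $N\ge n^{3/2}$. By Corollary 1, $N\ge n^{17/20}$ suffices, so there may be fewer measurements per subject than there are subjects. We do not claim that the exponent $16/17$ is optimal.

## 4. Nonlinear concurrent model

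The same proof applies when the response is a second process $U$ and the target is $f(t,x)=E\{U(t)\mid X(t)=x\}$. Let $(X_i,U_i)$ be independent copies of $(X,U)$. Suppose that $U_i$ is observed as in (1), with errors of finite variance, and that the two sets of errors are jointly independent of the processes and independent across subjects. Estimate $U_i(t)$ by the first formula in (2) with bandwidth $h_U$, and put the result in place of $\widehat X_i'(t)$ in (3).

**Corollary 2.** *Let $X$ and $U$ have two continuous derivatives, with the processes and these derivatives bounded by nonrandom constants. Assume C.4, the conditions on $K$ in C.1, and C.6′ with $h_U\to0$ and $Nh_U\ge1$ in place of the conditions on $h_{X'}$. For fixed $t\in\mathcal T$ and $x$ with $g(t,x)\neq0$,*

$$E\big[\{\widehat f(t,x)-f(t,x)\}^2\big]=O\Big(b_X^4+\frac{h_X^4}{b_X^2}+h_U^4+\frac1{nb_X}+\frac1{N^2h_Xh_U}\Big).$$

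If $Nh_Xb_X^4\ge1$, the last term is at most $b_X^4$, which recovers the risk bound in Corollary 2 of Verzelen et al. (2012).

## Appendix

### *Proofs*

We abbreviate $b=b_X$, $h_0=h_X$ and $h_1=h_{X'}$, and omit the fixed argument $t$ from $f$ and $g$. The constant $C$ may change from line to line, but does not depend on $i$, $n$, $N$ or the bandwidths. All inequalities are meant for sufficiently large $n$ and $N$.

*Proof of Theorems* 1 *and* 2. Steps 1–3 prove (5) under the assumptions of Theorem 2, and Step 4 deduces Theorem 1.

*Step 1: The smoothed trajectories.* Let $\nu\in\{0,1\}$, and let $L$ be the kernel used in (2) for the derivative of order $\nu$. The estimate of $X_i^{(\nu)}(t)$ is $\sum_jw_jY_{ij}$, where $w_j=h_\nu^{-\nu-1}\int_{I_{ij}}L\{(u-t)/h_\nu\}du$. It therefore equals $X_i^{(\nu)}(t)+a_{i\nu}+e_{i\nu}$, with

$$a_{i\nu}=\sum_jw_jX_i(t_{ij})-X_i^{(\nu)}(t),\qquad e_{i\nu}=\sum_jw_j\epsilon_{ij}.$$

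The pair $(e_{i0},e_{i1})$ has mean zero and is independent of $X_i$. Since $\sum_j|w_j|\le Ch_\nu^{-\nu}$ and $\max_j|w_j|\le C/(Nh_\nu^{\nu+1})$,

$$E(e_{i\nu}^2)=\sigma^2\sum_jw_j^2\le v_\nu,\qquad v_\nu=\frac{C\sigma^2}{Nh_\nu^{2\nu+1}}.$$

On $I_{ij}$ we have $|X_i(t_{ij})-X_i(u)|\le C/N$, so $\sum_jw_jX_i(t_{ij})$ is within $C/(Nh_\nu^\nu)$ of $h_\nu^{-\nu}\int L(u)X_i(t+h_\nu u)du$. By the moment equations in C.1 and Taylor's formula with remainder of order $\nu+2$, this last expression is within $Ch_\nu^2$ of $X_i^{(\nu)}(t)$. Condition C.6′ gives $1/N\le b^3$ and $1/(Nh_1)\le h_1^2$. Hence $|a_{i\nu}|\le\alpha_\nu$ almost surely, where

$$\alpha_0=C(h_0^2+b^3)\le Cb^2,\qquad\alpha_1=Ch_1^2.\tag{A1}$$

It also gives $v_0\le Cb^2$ and $v_1\le C$.

*Step 2: Three expectations for one subject.* With $\kappa=\sup K$, define

$$W_i=\kappa^{-1}K\Big\{\frac{\widehat X_i(t)-x}{b}\Big\}\in[0,1],\qquad R_i=\widehat X_i'(t)-f(x),$$

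and put $\rho=b^2+\alpha_0/b+\alpha_1+(v_0v_1)^{1/2}$. We show that, uniformly in $i$,

$$E(W_i)=\kappa^{-1}b\{g(x)+O(b)\},\qquad|E(W_iR_i)|\le Cb\rho,\qquad E(R_i^21_{W_i>0})\le Cb.\tag{A2}$$

Drop the index $i$, and write $X,X'$ for $X_i(t),X_i'(t)$. Deleting $a_0$ and $a_1$ from $W$ and $R$ leaves

$$W^*=\kappa^{-1}K\Big(\frac{X+e_0-x}{b}\Big),\qquad R^*=X'+e_1-f(x).$$

Since $|a_0|\le b$, both $W$ and $W^*$ vanish outside the event $A=\{|X+e_0-x|\le2b\}$. As $X$ is independent of the errors, $\operatorname{pr}(A\mid e_0,e_1)\le4b\sup g$, and so

$$E\{(1+|e_1|)^21_A\}\le Cb.\tag{A3}$$

Both $|R|$ and $|R^*|$ are at most $C(1+|e_1|)$, so (A3) proves the third claim in (A2). Next, $|W-W^*|\le C(\alpha_0/b)1_A$ because $K$ is Lipschitz, and $WR-W^*R^*=(W-W^*)R^*+Wa_1$. Using (A3) again,

$$|E(W)-E(W^*)|\le C\alpha_0,\qquad|E(WR)-E(W^*R^*)|\le C(\alpha_0+b\alpha_1).\tag{A4}$$

To compute the starred expectations, let $\xi$ have density $K$ and be independent of the data. Set $D=b\xi-e_0$ and $\psi(y)=\{f(y)-f(x)\}g(y)$. Condition on $(e_0,e_1)$, use $E(X'\mid X,e_0,e_1)=f(X)$, and substitute $y=x-e_0+bu$ in the integral against $g(y)dy$. This gives

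$$\kappa E(W^*)=bE\{g(x+D)\},\qquad\kappa E(W^*R^*)=bE\{\psi(x+D)\}+bE\{e_1g(x+D)\}.\tag{A5}$$

Here $E(D)=0$ and $E(D^2)\le b^2+v_0\le Cb^2$. By C.4, $g$ is Lipschitz, while $\psi$ is bounded, of class $C^2$ and zero at $x$, so that $|\psi(x+d)-\psi'(x)d|\le Cd^2$ for all real $d$. Moreover, $E\{e_1g(x+b\xi)\}=0$ by independence. Therefore

$$
\begin{aligned}
|E\{g(x+D)\}-g(x)|&\le CE|D|\le Cb,\\
|E\{\psi(x+D)\}|&=|E\{\psi(x+D)-\psi'(x)D\}|\le Cb^2,\\
|E\{e_1g(x+D)\}|&=\big|E[e_1\{g(x+D)-g(x+b\xi)\}]\big|\le CE|e_0e_1|\le C(v_0v_1)^{1/2}.
\end{aligned}
$$

Together with (A1), (A4) and (A5), these bounds prove the first two claims in (A2).

*Step 3: The ratio.* The pairs $(W_i,R_i)$ are independent. Put

$$S=\sum_iW_i,\qquad T=\sum_iW_iR_i,\qquad m=E(S),\qquad V=\sum_iE(R_i^21_{W_i>0}).$$

By (A2) and $g(x)>0$, we have $m\ge nb/C$, $|E(T)|\le Cnb\rho$ and $V\le Cnb$. The error $\widehat f(x)-f(x)$ equals $T/S$ if $S>0$ and $-f(x)$ if $S=0$. In all cases,

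$$\{\widehat f(x)-f(x)\}^2\le\frac{9T^2}{m^2}+e^{m/3-S}\Big\{f^2(x)+\sum_iR_i^21_{W_i>0}\Big\}.\tag{A6}$$

Indeed, the first term suffices when $S\ge m/3$. When $S<m/3$ the exponential exceeds one, and the error is either $-f(x)$ or a convex combination of those $R_i$ for which $W_i>0$.

We now take expectations in (A6). Independence gives $E(T^2)\le\{E(T)\}^2+V$. Since $e^{-w}\le1-w/2$ on $[0,1]$, we have $E(e^{-W_j})\le e^{-E(W_j)/2}$. Taking products,

$$E(e^{-S})\le E\{e^{-(S-W_i)}\}\le e^{-(m-1)/2}.$$

For the $i$th summand in (A6), we use $e^{-S}\le e^{-(S-W_i)}$ and the independence of $S-W_i$ from $(W_i,R_i)$. The result is

$$E\big[\{\widehat f(x)-f(x)\}^2\big]\le9\,\frac{\{E(T)\}^2+V}{m^2}+2e^{-m/6}\{f^2(x)+V\}\le C\Big(\rho^2+\frac1{nb}\Big),$$

where the last inequality holds because $(1+nb)e^{-nb/C}=O\{1/(nb)\}$. Substituting the values of $\alpha_0,\alpha_1,v_0,v_1$ in $\rho$ gives (5).

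*Step 4: Theorem 1.* Condition C.6 implies C.6′ and gives $1/(N^2h_0h_1^3)\le b^4$. The remaining terms of (5) all appear in (4), which proves (4).

The bandwidths stated in Theorem 1 satisfy C.6, since $h_0\le b$, $nb\ge n^{4/5}$, $Nh_0b^4\ge N^{4/15}$ and $Nh_1^3=N^{4/7}$. For these bandwidths,

$$\frac{h_0^4}{b^2}=\frac1{Nh_0b^2}\le N^{-8/15},\qquad h_1^4=\frac1{Nh_1^3}=N^{-4/7}\le N^{-8/15},\qquad\frac1{nb}\le n^{-4/5},$$

and $b^4=\max(N^{-8/15},n^{-4/5})$. This gives the stated rate. □

*Proof of Corollary* 1. Condition C.6′ holds because $h_0\le b$, $nb\ge n^{4/5}$, $Nh_0b^2=Nb^{7/2}\ge N^{3/17}$ and $Nh_1^3\ge N^{5/17}$. The first three terms of (5) equal $b^4$. The fourth is at most $b^4$ because $b^5\ge1/n$. The fifth is $\sigma^4N^{-2}b^{-9/2}$, which is at most $\sigma^4b^4$ because $b^{17/2}\ge N^{-2}$. Finally, $b^4=\max(N^{-16/17},n^{-4/5})$. □

*Proof of Corollary* 2. Apply Step 1 with $\nu=0$ to both processes; this case uses only two derivatives. The estimate of $U_i(t)$ equals $U_i(t)+a_{i1}+e_{i1}$, where now $\alpha_1=C(h_U^2+b^3)$ and $v_1=C/(Nh_U)\le C$. The pair $(e_{i0},e_{i1})$ has mean zero and is independent of $(X_i,U_i)$. Steps 2 and 3 then apply with $U_i(t)$ in place of $X_i'(t)$, and bound the risk by $C\{\rho^2+1/(nb)\}$, as required. □

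## Bibliography

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23 493–507.

Chesher, A. (1991). The effect of measurement error. *Biometrika* 78 451–462.

Collomb, G. (1977). Quelques propriétés de la méthode du noyau pour l'estimation non paramétrique de la régression en un point fixé. *C. R. Acad. Sci. Paris* 285 289–292.

Doukhan, P. & Lang, G. (2009). Evaluation for moments of a ratio with application to regression estimation. *Bernoulli* 15 1259–1286.

Ellner, S., Seifu, Y. & Smith, R. (2002). Fitting population dynamic models to time-series data by gradient matching. *Ecology* 83 2256–2270.

Gasser, T. & Müller, H.-G. (1984). Estimating regression functions and their derivatives by the kernel method. *Scand. J. Statist.* 11 171–185.

Mammen, E., Rothe, C. & Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* 40 1132–1170.

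Müller, H.-G. (1991). Smooth optimum kernel estimators near endpoints. *Biometrika* 78 521–530.

Müller, H.-G. & Yao, F. (2010). Empirical dynamics for longitudinal data. *Ann. Statist.* 38 3458–3486.

Ramsay, J. O., Hooker, G., Campbell, D. & Cao, J. (2007). Parameter estimation for differential equations: a generalized smoothing approach. *J. R. Stat. Soc. Ser. B* 69 741–796.

Sperlich, S. (2009). A note on non-parametric estimation with predicted variables. *Econom. J.* 12 382–395.

Verzelen, N., Tao, W. & Müller, H.-G. (2012). Inferring stochastic dynamics from functional data. *Biometrika* 99 533–550.

Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E. & Xie, Y. (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.
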